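# Classification Is the Worst Case of Transductive Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In transductive learning, a fixed sample is split at random into a training set and a test set, and an error bound limits the probability of a misleading split. For classification, this probability is a hypergeometric tail. We prove that the same tail, with constant one, is the *exact* worst case over all bounded losses. Among the vectors of $[0,1]^n$ with integer total $k$, a zero-one vector maximizes the probability that a random $m$-subset has sum at most an integer $r$. This holds for all sample sizes whenever the hypergeometric tail is at most $1/100$, and also whenever $r$ lies at least 3 below the mean. Convexity arguments give the comparison only up to a factor $e$. As a consequence, the exact transductive bound for finitely many classifiers extends to regression, where it is optimal up to the rounding of the losses and a second-order change in the confidence. We also give an explicit form of the bound with the Gaussian quantile as its leading constant.

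## 1 Introduction

Error bounds for transductive classification can be computed without any approximation. If a classifier makes $k$ errors on the full sample, the number of them that fall in the training set is hypergeometric. The bounds of Vapnik [1998], Blum and Langford [2003] and Derbeko et al. [2004] rest on this fact. In regression, the law of the training error depends on the whole vector of losses, and the test part of that vector is never observed.

Cortes and Mohri [2006] sought regression bounds that cover every bounded loss and reduce to Vapnik's bounds in classification. They wrote the loss as an integral of threshold classifiers and took a union bound over these classifiers. With that method, a single regression hypothesis can count as $n+1$ classifiers on a sample of size $n$. This leaves a basic question open: can a bounded real-valued loss make a random split more misleading than a classifier with the same total loss?

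We show that it cannot, outside a central range of thresholds. This solves the extremal problem behind the inequality of Serfling [1974], at integer totals and thresholds, for every tail probability up to $1/100$. Some central range must be excluded, since the statement is false with $1/2$ in place of $1/100$.

Earlier comparisons for sampling without replacement go through convex functions [Hoeffding, 1963, Kemperman, 1973]. Exponential moments underlie the inequalities of Serfling [1974], Bardenet and Maillard [2015] and Lee and Kim [2026]. Greene and Wellner [2017] proved sharper estimates for zero-one populations and used convex order to treat general ones. Kemperman's comparison, combined with the method of Bentkus [2004], bounds the tail by $e$ times the hypergeometric tail, and no choice of convex function removes this loss. In the normal limit, for a true tail of $0.01$, the best exponential function gives about $0.067$ and the best convex function about $0.026$.

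A related line of work builds confidence intervals that adapt to the observed values. For independent data, Vlassis and Thomas [2026] proved the validity of the test of Gaffke [2005], which is exact on binary samples; see also Ming et al. [2026]. Intervals for sampling without replacement are studied by Shekhar and Ramdas [2026], Martinez-Taboada and Ramdas [2026] and, with random weights of Gaffke's type, in [arXiv:2612.27913]. One step of our proof is an adaptive test of this general kind. We prove it directly, since a reduction to independent sampling would lose the finite-population correction. To our knowledge, the extremal theorem has not appeared before, apart from boundary cases such as the one that follows from Frankl [2013].

Section 2 fixes the notation. Section 3 proves the comparison theorem from two propositions and derives the error bounds. The propositions are proved in Section 4 and Appendix A. Appendix B contains the estimate needed for the explicit bound.

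## 2 Definition of the Problem

The full sample consists of $n=m+u$ labeled points, with $m,u\ge1$. The training set $S$ is a uniformly random $m$-subset of $[n]=\{1,\dots,n\}$, and the test set $U$ is its complement. A hypothesis $h$ has a loss vector $\ell\in[0,1]^n$. Any bounded loss, such as a bounded squared error, takes this form after rescaling. Writing $\ell(C)=\sum_{i\in C}\ell_i$, the training and test errors are

$$\widehat R(h)=\ell(S)/m,\qquad R(h)=\ell(U)/u .$$

For integers $r\geq 0$ and $0\le k\le n$, let

$$F(r,k)=\sum_{i\le r}\frac{\binom ki\binom{n-k}{m-i}}{\binom nm}. \tag{1}$$

This is $\Pr[\ell(S)\le r]$ for a zero-one vector with $k$ ones. Our problem is to maximize $\Pr[\ell(S)\le r]$ over all $\ell\in[0,1]^n$ with total at least $k$.

We need an extension of $F$ to real arguments. For $0\le a<m$ and $0<c<u+1$, put $b=m-a$ and $d=u-c$, and define

$$Q(a,c)=\Pr[X<Y],\qquad X\sim\mathrm{Beta}(a+1,b),\quad Y\sim\mathrm{Beta}(c,d+1), \tag{2}$$

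with $X$ and $Y$ independent. For $c\ge u+1$, let $Q(a,c)=1$. The function $Q$ is nonincreasing in $a$ and nondecreasing in $c$. For integers $r<m$ and $k\le u+r$, an identity of Altham [1969] gives

$$F(r,k)=Q(m-r-1,\;u-k+r+1). \tag{3}$$

To see this, give independent uniform marks to $m$ training points and $u$ test points, and call correct the $n-k=a+c$ points with the smallest marks. There are at most $r$ training errors exactly when the $(a+1)$th training mark precedes the $c$th test mark.

## 3 Worst-Case Generalization Error

This section gives the comparison theorem and its consequences. The proof uses two propositions. The first turns any nonnegative sample into a classification sample with real-valued counts, in a unit $w$ estimated from the data.

**Proposition 1** *Let $v\in[0,\infty)^n$ have total $T$. Obtain $S^\circ$ from $S$ by deleting one index with the largest $v_i$, and let $A=v(S^\circ)$. If $A>0$, put*

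$$w=\frac1A\sum_{i\in S^\circ}v_i^2,\qquad p(S)=Q\Big(\frac Aw,\frac{T-A}w\Big),$$

*and otherwise put $p(S)=1$. Then $\Pr[p(S)\le\alpha]\le\alpha$ for all $\alpha\in(0,1)$.*

Here $A/w\le m-1$ by the Cauchy–Schwarz inequality, and $T-A>0$, so $p(S)$ is well defined. The second proposition shows that a smaller unit can only make a tail smaller.

**Proposition 2** *Let $0<a\le m-1$ and $c>0$ satisfy one of the conditions*

$$\text{(i)}\ \ a(u+1)-c(m-1)\ge m+n-1,\qquad \text{(ii)}\ \ a\ge1\ \text{ and }\ m(a+c+1)\le0.4\,an.$$

*Then $Q(\theta a,\theta c)\le Q(a,c)$ for $1\le\theta\le(m-1)/a$.*

We also use two published results for boundary cases.

* If a family of $m$-subsets of $[n]$ has no $T+1$ pairwise disjoint members and $n\ge(2T+1)m-T$, then it has at most $\binom nm-\binom{n-T}m$ members [Frankl, 2013].
* A hypergeometric variable $Z$ satisfies $\Pr[Z\le\lceil \mathrm EZ\rceil]\ge1/2$. Indeed, $Z$ is distributed as a sum of independent Bernoulli variables [Vatutin and Mikhailov, 1982], and the inequality holds for such sums [Jogdeo and Samuels, 1968].

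**Theorem 1** *Let $r\ge0$ and $0\le k\le n$ be integers such that*

$$F(r,k)\le\frac1{100}\qquad\text{or}\qquad (m-1)(k-1)\ge n(r+1). \tag{4}$$

*The second condition holds in particular if $r\le mk/n-3$. Then*

$$\max\Big\{\Pr[\ell(S)\le r]\;:\;\ell\in[0,1]^n,\ \ell([n])\ge k\Big\}=F(r,k). \tag{5}$$

**Proof.** A zero-one vector attains $F(r,k)$, so only the upper bound needs proof. Lowering entries of $\ell$ can only increase the probability, so assume $\ell([n])=k$. Put

$$\bar r=m-r,\qquad j=k-r,\qquad \bar\jmath=u-j .$$

If $\bar r\le0$ or $j\le0$, then $F(r,k)=1$. If $\bar\jmath<0$, the event is empty. Assume therefore $\bar r,j\ge1$ and $\bar\jmath\ge0$.

Let $v_i=1-\ell_i$, $a=\bar r-1$ and $c=\bar\jmath+1$. The total of $v$ is $T=n-k=a+c$, the event is $\{v(S)\ge a+1\}$, and $F:=F(r,k)=Q(a,c)$ by (3).

*Main step.* Suppose that $(a,c)$ satisfies (i) or (ii), either of which forces $a\ge1$. Since $v_i\le1$, on the event we have $A\ge a$, $T-A\le c$ and $\theta:=1/w\ge1$. Also $\theta a\le A/w\le m-1$. By the monotonicity of $Q$ and Proposition 2,

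$$p(S)\le Q(\theta a,\theta c)\le Q(a,c)=F .$$

By Proposition 1, the event has probability at most $F$.

Expanding shows that (i) is equivalent to the second condition in (4), and also to

$$(\bar r-2)(j-2)\ge(r+1)(\bar\jmath+3). \tag{6}$$

This proves the theorem under that condition. From now on, assume $F\le1/100$.

*Symmetry.* The event also reads $\{v(U)\le\bar\jmath\}$. Replacing $(S,\ell)$ by $(U,v)$ thus gives an instance of the same problem with the same $F$, in which $r$ and $\bar\jmath$ are exchanged, and so are $\bar r$ and $j$. If $r=0$, then $S$ must avoid the support of $\ell$, which has at least $k$ elements, and the bound follows. By symmetry, we may therefore assume $r,\bar\jmath\ge1$ and $\bar r\le j$.

*Case $\bar r=1$.* Here $F=1-\binom{n-T}m/\binom nm\ge1-e^{-mT/n}$, so $n\ge3mT\ge(2T+1)m$. No $T+1$ sets with $v(S)\ge1$ are pairwise disjoint. Frankl's theorem gives the bound.

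*Case $\bar r=2$.* Here $a=1$ and $m,T\ge3$. If $m(T+1)\le0.4n$, then (ii) holds and the main step applies. Suppose that $m(T+1)>0.4n$. We have $F=\Pr[W\ge2]$, where $W$ is hypergeometric with factorial moments

$$\mu_q=\prod_{i<q}\frac{(m-i)(T-i)}{n-i}.$$

The factors with $i\le3$ are nonnegative and nonincreasing, so $\mu_3\le\mu_2^{3/2}$ and $\mu_4\le\mu_2^2$. Moreover,

$$\mu_2\ge\frac{m-1}m\cdot\frac{T(T-1)}{(T+1)^2}\cdot\Big(\frac{m(T+1)}n\Big)^2\ge\frac23\cdot\frac38\cdot0.16=0.04 .$$

The second moment inequality for $W(W-1)$ then gives a contradiction:

$$F\ge\frac{\mu_2^2}{2\mu_2+4\mu_3+\mu_4}\ge\frac{\mu_2}{2+4\sqrt{\mu_2}+\mu_2}\ge\frac{0.04}{2.84}>\frac1{100}.$$

*Case $\bar r\ge3$.* If (6) holds, the main step applies. Suppose that $\Pi:=(\bar r-2)(j-2)\le(r+1)(\bar\jmath+3)-1$. Since $(\bar r-2)+(j-2)\le\Pi+1$, we have $\bar rj\le3\Pi+6$ and $(\bar r-1)(j-1)\le2\Pi+2$. Let $Z$ be the hypergeometric variable of (1). For $i=0,1,2$, the ratios

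$$\frac{\Pr[Z=r+i+1]}{\Pr[Z=r+i]}=\frac{(\bar r-i)(j-i)}{(r+i+1)(\bar\jmath+i+1)}$$

are then at most $27/4$, $8/3$ and $1$, respectively. Hence

$$\Pr[Z\le r+3]\le\big(1+\tfrac{27}4+18+18\big)F<\tfrac12 .$$

But the failure of (6) means that $r+1>(m-1)(k-1)/n>\mathrm EZ-2$. Thus $r+3\ge\lceil \mathrm EZ\rceil$, which contradicts the median inequality. $\square$

The constant $1/100$ cannot be replaced by $1/2$. Take $r=1$, and let $m\to\infty$ with $n/m^2\to\infty$ and $mk/n\to1.7$. Then $F(1,k)\to2.7e^{-1.7}<0.494$. A vector with entries $1/m$ and $1$, having just enough ones to reach the total $k$, gives the limit $e^{-0.7}>0.496$.

The main step does not use integrality. For real $r\ge0$ and $k<u+r+1$ satisfying the second condition in (4), it bounds $\Pr[\ell(S)\le r]$ by the right-hand side of (3).

We now turn to error bounds. Let $H$ be a hypothesis set with at most $N$ distinct loss vectors. It may depend on the full sample, but not on the split. An infinite set can be treated by first rounding its losses up to a finite grid.

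**Corollary 1** *Let $0<\delta\le N/100$, and let $k^*(r)$ be the least integer $k$ with $F(r,k)\le\delta/N$, where $k^*(m)=\infty$. With probability at least $1-\delta$, every $h\in H$ satisfies*

$$m\widehat R(h)+uR(h)<k^*\big(\lceil m\widehat R(h)\rceil\big). \tag{7}$$

*Conversely, let $\psi$ be nondecreasing. Suppose that, for every set of at most $N$ classifiers, $m\widehat R+uR\le\psi(m\widehat R)$ holds for all of them with probability at least $e^{-\delta}$. Then $\psi(r)\ge k^*(r)-1$ for every integer $0\le r<m$.*

**Proof.** Fix a loss vector and let $k=\lfloor\ell([n])\rfloor$. If (7) fails, then $F(\lceil\ell(S)\rceil,k)\le\delta/N$. Thus $\ell(S)\le r_0$, where $r_0$ is the largest integer with $F(r_0,k)\le\delta/N$. By Theorem 1, this has probability at most $\delta/N$. A union bound gives (7).

For the converse, suppose $\psi(r)<k:=k^*(r)-1$. Draw $N$ independent uniform zero-one vectors with $k$ ones. For each $S$, the probability that none has $\ell(S)\le r$ is $(1-F(r,k))^N<e^{-\delta}$. Some fixed choice of vectors therefore satisfies the same inequality over the choice of $S$. Any of these vectors with $\ell(S)\le r$ violates the bound $\psi$. $\square$

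For zero-one losses, (7) is the exact hypergeometric inversion. Since $e^{-\delta}\le1-\delta+\delta^2/2$, the converse shows that at integer training losses it is optimal to within the loss of one test point and a second-order change in $\delta$. The next bound requires no inversion. We write $\Phi$ for the standard normal distribution function.

**Corollary 2** *Let $0<\delta\le N/2$, $z=\Phi^{-1}(1-\delta/N)$ and $\tau=\frac1m+\frac1u$. With probability at least $1-\delta$, every $h\in H$ satisfies*

$$R(h)\le\widehat R(h)+z\sqrt{\tau\Big(\widehat R(h)+\frac1m\Big)\big(1-\widehat R(h)\big)}+(1+z^2)\tau . \tag{8}$$

**Proof.** Apply Proposition 1 to $v=1-\ell$. With probability at least $1-\delta$, we have $p(S)>\delta/N$ for every loss vector. If $A=0$, then $R-\widehat R\le1/m$. Otherwise, put $\hat x=A/(mw)$, $\hat y=(T-A)/(uw)$ and $\Delta=\hat x-\hat y$. Then

$$R-\widehat R=w\Delta+\tau\max_{i\in S}v_i\le w\Delta+\tau .$$

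If $\Delta\le0$, we are done. If $\Delta>0$, Lemma 2 (Appendix B) gives $\Delta^2\le z^2\tau\,\hat x(1-\hat x+\Delta)$, so $\Delta\le z\sqrt{\tau\hat x(1-\hat x)}+z^2\tau$. Finally, $w\le1$ and

$$w^2\hat x(1-\hat x)=\frac Am\Big(w-\frac Am\Big)\le(1-\widehat R)\Big(\widehat R+\frac1m\Big).\qquad\square$$

For a single classifier, the central limit theorem shows that the leading term of (8) cannot be reduced. The explicit tail estimate in Proposition 1 of Cortes and Mohri [2006] cannot replace Lemma 2, because it fails for unbalanced splits. With $m=20$, $u=k=1$ and $\epsilon=0.9$, the tail is $1/21$, while that estimate is below $0.012$.

## 4 Leave-One-Out Calibration

This section proves Proposition 1. We construct a statistic $\Sigma(S)$ of mean zero and a constant $\kappa>0$ such that, for every $S$,

$$\Sigma(S)\ge\kappa\big(1_{p(S)\le\alpha}-\alpha\big). \tag{9}$$

Taking expectations then gives the result.

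We may assume that all $v_i$ are positive. Indeed, $p(S)$ is continuous in $v$ wherever $p(S)<1$, and there are finitely many sets $S$. The general case follows by perturbing $v$ and slightly increasing $\alpha$.

The mean-zero identity below is in the spirit of Stein [1986]. Its weights integrate the likelihood of the biased sampling scheme of Wallenius [1963] over the parameters of that scheme, much as a universal portfolio integrates over bets [Cover, 1991].

### 4.1 Weights

For an affine function $\varphi(v)=\sigma+tv$ and a set $C\subseteq[n]$, let

$$L_C=\prod_{i\in C}\big(1-e^{-\varphi(v_i)}\big)_+\prod_{i\notin C}e^{-\varphi(v_i)} .$$

For $|C|=m-1$, define

$$\Lambda_\pm(C)=\iint_{\sigma>0,\ \pm t>0}L_C\,d\sigma\,dt,\qquad \lambda(C)=\min\{\alpha\Lambda_+(C),\,(1-\alpha)\Lambda_-(C)\}.$$

Since the $v_i$ are positive, $\Lambda_+(C)$ is finite, and so is $\lambda(C)$. Given $S$, put $\bar v=v(U)/u$ and $y_i=v_i-\bar v$, and let

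$$\Sigma(S)=\sum_{i\in S}y_i\,\lambda(S\setminus i).$$

In the sum of $\Sigma(S)$ over all $S$, the coefficient of $\lambda(C)$ is $\sum_{i\notin C}\big(v_i-(V-v_i)/u\big)$, where $V=v([n]\setminus C)$. This sum has $u+1$ terms and equals zero. Hence $\mathrm E\,\Sigma(S)=0$.

### 4.2 Pointwise Inequality

The following lemma controls the switch between the two branches of $\lambda$.

**Lemma 1** *Let $y_1,\dots,y_m$ lie in an interval containing $0$. Let $f$ and $g$ be finite nonnegative functions on this interval, with $f$ nonincreasing and $g$ nondecreasing. Then*

$$\sum_iy_i\min\{f(y_i),g(y_i)\}\ge\min\Big\{0,\sum_iy_if(y_i)\Big\}.$$

**Proof.** The function $D=f-g$ is nonincreasing. Let $J=\{i:D(y_i)>0\}$. The left-hand side equals $\sum_iy_if(y_i)-\sum_{J}y_iD(y_i)$.

If $D(0)\le0$, then $y_i<0$ on $J$, and the claim follows. If $D(0)>0$ and $\sum_Jy_i\le0$, it follows from $\sum_Jy_iD(y_i)\le D(0)\sum_Jy_i\le0$. In the remaining case, $y_i>0$ outside $J$, so the left-hand side is at least $\sum_Jy_ig(y_i)\ge g(0)\sum_Jy_i\ge0$. $\square$

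Fix $S$, and write $v_*$ and $y_*$ for the values at the deleted index. Change variables from $(\sigma,t)$ to $(s,t)$, where $s=\varphi(\bar v)$. The Jacobian is one, and

$$L_S=e^{-us}\prod_{i\in S}\big(1-e^{-s-ty_i}\big)_+ .$$

Wherever all the factors are positive,

$$L_{S\setminus i}=\frac{L_S}{e^{s+ty_i}-1},\qquad \frac{\partial L_S}{\partial t}=\sum_{i\in S}y_iL_{S\setminus i}. \tag{10}$$

The integral of $L_S$ along $t=0$ is $\kappa=\int_0^\infty e^{-us}(1-e^{-s})^m\,ds$, which does not depend on $S$.

Let $D_+=\{0<t<s/\bar v\}$ and, if $y_*>0$, let $D_-=\{-s/y_*<t<0\}$. All factors of $L_S$ are positive on these regions. On the smallest interval containing $0$ and the $y_i$, $i\in S$, define

$$P_\pm(y)=\iint_{D_\pm}\frac{L_S}{e^{s+ty}-1}\,ds\,dt .$$

The function $P_+$ is nonincreasing and $P_-$ is nondecreasing.

The region $D_+$ is exactly $\{\sigma>0,\ t>0\}$, so $P_+(y_i)=\Lambda_+(S\setminus i)$. Also $P_+(0)\le1/(u\bar v)$, so $P_+$ is finite. Integrating (10) in $t$ gives

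$$\sum_{i\in S}y_iP_+(y_i)=\int_0^\infty L_S(s,s/\bar v)\,ds-\kappa\ge-\kappa . \tag{11}$$

If $y_*\le0$, then $\lambda\le\alpha\Lambda_+$ and (11) give $\Sigma(S)\ge-\alpha\kappa$. In this case $p(S)=1$, because either $A=0$ or $T-A=v_*+u\bar v\ge(u+1)w$. Thus (9) holds.

Suppose that $y_*>0$. Then $P_-(y_*)\le\int_0^\infty e^{-us}(s/y_*)\,ds$, so $P_-$ is finite. Since $L_S$ vanishes at $t=-s/y_*$, integrating (10) gives

$$\sum_{i\in S}y_iP_-(y_i)=\kappa . \tag{12}$$

We have $D_-\subseteq\{\sigma>0,\ t<0\}$, so $P_-(y_*)\le\Lambda_-(S^\circ)$. For every other $i\in S$, the function $L_{S\setminus i}$ contains the factor $(1-e^{-s-ty_*})_+$, so $P_-(y_i)=\Lambda_-(S\setminus i)$. As $y_*>0$, it follows that

$$\Sigma(S)\ge\sum_{i\in S}y_i\min\{\alpha P_+(y_i),\,(1-\alpha)P_-(y_i)\}.$$

By Lemma 1 and (11), the right-hand side is at least $-\alpha\kappa$. If moreover

$$(1-\alpha)P_-(y_*)\le\alpha P_+(y_*), \tag{13}$$

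then by monotonicity every minimum is attained by its second term, and the right-hand side equals $(1-\alpha)\kappa$ by (12). It remains to show that $p(S)\le\alpha$ implies (13).

### 4.3 Reduction to Two Values

Assume $p(S)\le\alpha$. Put $a=A/w$, $c=(T-A)/w$, $b=m-a$ and $d=u-c$. Then $b\ge1$ and $d+1>0$.

On $D_+\cup D_-$, the function $\varphi$ is positive on $[0,v_*]$. On that interval, let

$$\chi(v)=\log\big(1-e^{-\varphi(v)}\big)=-\sum_{q\ge1}\frac{e^{-q\varphi(v)}}q .$$

Its third derivative has the sign of $t$. Let $\chi_2$ be the polynomial of degree at most two that agrees with $\chi$ at $0$ and to first order at $w$. By Hermite's remainder formula, $\chi(v)-\chi_2(v)=\chi'''(\xi)\,v(v-w)^2/6$ for some $\xi\in[0,v_*]$.

The measures $\sum_{i\in S^\circ}\delta_{v_i}$ and $a\delta_w+(b-1)\delta_0$ have the same moments of orders $0$, $1$ and $2$, so they give the same integral to $\chi_2$. Therefore

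$$t\Big(\sum_{i\in S^\circ}\chi(v_i)-a\chi(w)-(b-1)\chi(0)\Big)\ge0 .$$

Also, $\sum_{i\notin S^\circ}\varphi(v_i)=c\varphi(w)+(d+1)\varphi(0)$. Put $X'=1-e^{-\varphi(w)}$ and $Y'=1-e^{-\varphi(0)}$, and let

$$\widetilde L=X'^{\,a}(1-X')^{c}\,Y'^{\,b-1}(1-Y')^{d+1}.$$

We have shown that $L_{S^\circ}\ge\widetilde L$ on $D_+$ and $L_{S^\circ}\le\widetilde L$ on $D_-$.

Now $d\sigma\,dt=dX'\,dY'/\big(w(1-X')(1-Y')\big)$. On the unit square, $\widetilde L\,d\sigma\,dt$ is thus proportional to the law of independent variables $X'\sim\mathrm{Beta}(a+1,c)$ and $Y'\sim\mathrm{Beta}(b,d+1)$. In these coordinates, $D_+=\{X'>Y'\}$ and $D_-\subseteq\{X'<Y'\}$. Hence

$$\frac{P_-(y_*)}{P_-(y_*)+P_+(y_*)}\le\Pr[X'<Y'].$$

Represent the beta variables by independent gamma variables $G_1,G_2,G_3,G_4$ of shapes $a+1,b,c,d+1$. Both $\{X'<Y'\}$ and the event $\{X<Y\}$ of (2) become $\{G_1G_4<G_2G_3\}$. So $\Pr[X'<Y']=p(S)\le\alpha$. This gives (13) and completes the proof of Proposition 1. $\square$

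## 5 Conclusion

We determined the exact worst-case tail of the training error for bounded losses under a random split. At integer totals and thresholds, and for all tails up to $1/100$, classification is the worst case. Any estimate of the hypergeometric tail in this range is therefore also a regression bound, with the same constants.

We have not determined the extremal vectors when the tail exceeds $1/100$ and the threshold is less than 3 below the mean. At non-integer parameters we have only upper bounds. The largest constant that can replace $1/100$ in Theorem 1 is less than $1/2$, and its value is open.

## A Scaling Inequality for $Q$

This appendix proves Proposition 2. Conditions (i) and (ii) are preserved when $(a,c)$ is multiplied by $\theta\ge1$. It therefore suffices to show that either condition, together with $a\le m-1$, implies

$$a\,\partial_aQ+c\,\partial_cQ\le0 . \tag{14}$$

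*Consequences of the conditions.* Let $O=(a+c+1)/(b+d-1)$. Let $M(x,y)=(x-y)/(\log x-\log y)$ be the logarithmic mean, which is increasing in both arguments and at most $(x+y)/2$. We claim that

$$b\ge1,\qquad d>0,\qquad bO\le a,\qquad M(a+1,bO)\le a . \tag{15}$$

The first inequality is $a\le m-1$. Condition (i) forces $a>1$ and is equivalent to $(a-1)(d-1)\ge b(c+2)$. So $d>1$, and adding $(a-1)b$ to both sides gives $bO\le a-1$. This yields (15).

Under (ii), we have $c<au/m<u$ and $bO\le(m-a)\cdot0.4a/(m-0.4a)\le0.4a$. Then $M(a+1,bO)\le M(2a,0.4a)=1.6a/\log5<a$.

*Derivatives.* If $(p,q-p,1-q)$ is Dirichlet with parameters $(\mu,\epsilon,\nu-\epsilon)$, then $p\sim\mathrm{Beta}(\mu,\nu)$ and $q\sim\mathrm{Beta}(\mu+\epsilon,\nu-\epsilon)$. Divide $\Pr[p\le y<q]$ by $\epsilon$ and let $\epsilon\to0$. By dominated convergence, the derivative of $\Pr[\mathrm{Beta}(\mu,\nu)>y]$ in $\mu$, with $\mu+\nu$ fixed, is

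$$J_{\mu,\nu}(y)=\frac1{\mathrm B(\mu,\nu)}\int_0^y\!\!\int_y^1\frac{p^{\mu-1}(1-q)^{\nu-1}}{q-p}\,dq\,dp .$$

This derivative is bounded, uniformly in $y$, by the $L^1$ norm of the derivative of the beta density. With $X$ and $Y$ as in (2), we thus have

$$-\partial_aQ=\mathrm E\,J_{a+1,b}(Y),\qquad \partial_cQ=\mathrm E\,J_{c,d+1}(X).$$

Let $f_X$ and $f_Y$ be their densities, and put $\gamma=\int_0^1yf_X(y)f_Y(y)\,dy$. The density $yf_Xf_Y/\gamma$ is that of $\mathrm{Beta}(a+c+1,b+d)$. Write $\mathrm E_*$ for expectation under it, and put $o=y/(1-y)$. Then $\mathrm E_*o=O$.

*The derivative in $a$.* In $J_{a+1,b}(y)$, substitute $p=ye^{-\xi}$ and $1-q=(1-y)e^{-\eta}$. Since $q-p\le y\xi+(1-y)\eta$,

$$J_{a+1,b}(y)\ge yf_X(y)\int_0^\infty\!\!\int_0^\infty\frac{e^{-(a+1)\xi-b\eta}}{o\xi+\eta}\,d\xi\,d\eta .$$

The double integral is convex in $o$. It equals

$$\int_0^\infty\frac{dx}{(a+1+ox)(b+x)}=\frac1{M(a+1,bo)} .$$

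Jensen's inequality and (15) give

$$-\partial_aQ\ge\frac\gamma{M(a+1,bO)}\ge\frac\gamma a . \tag{16}$$

*The derivative in $c$.* Substituting $p=qx$ in $J_{c,d+1}$ gives

$$\partial_cQ=\int_0^1\frac{x^{c-1}}{1-x}\Pr[x<X/Y<1]\,dx .$$

Since $b\ge1$ and $d>0$, both $\log X$ and $\log Y$ have log-concave densities. The density $f$ of $\log(X/Y)$ is therefore log-concave. For $\xi\le0$,

$$f(\xi)=\int_0^1ye^\xi f_X(ye^\xi)f_Y(y)\,dy=\gamma\,e^{(a+1)\xi}\,\mathrm E_*\Big[\big(1+o(1-e^\xi)\big)^{b-1}\Big].$$

The moments of $o$ of orders $1$ and $b-1$ are finite, so we may differentiate under the expectation. The left derivative of $\log f$ at $0$ is $a+1-(b-1)O$, which is at least $1$ by (15). By concavity, $f(\xi)\le\gamma e^\xi$ for $\xi\le0$. Thus $\Pr[x<X/Y<1]\le\gamma(1-x)$, and $\partial_cQ\le\gamma/c$. Together with (16), this proves (14). $\square$

## B Explicit Bound for $Q$

The following estimate is used only in Corollary 2. Its first inequality is a two-sample version of the binomial inequality of Zubkov and Serov [2013]. For integer arguments, it is the tail half of an inequality conjectured by Harremoës [2014], whose density-ratio argument we follow in the first step. Let $\mathrm{kl}(p,\vartheta)$ denote the relative entropy between Bernoulli laws.

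**Lemma 2** *Let $\hat x=a/m$ and $\hat y=c/u$ satisfy $0<\hat y<\hat x<1$. Put $\Delta=\hat x-\hat y$, $\tau=\frac1m+\frac1u$ and*

$$G=\min_\vartheta\sqrt{2m\,\mathrm{kl}(\hat x,\vartheta)+2u\,\mathrm{kl}(\hat y,\vartheta)} .$$

*Then $Q(a,c)\le\Phi(-G)$ and $\Delta^2\le G^2\tau\,\hat x(1-\hat x+\Delta)$.*

**Proof.** By Taylor's formula,

$$K(p,\vartheta):=\frac{2\,\mathrm{kl}(p,\vartheta)}{(p-\vartheta)^2}=\int_0^1\frac{2(1-s)}{\omega(1-\omega)}\,ds,\qquad\omega=\vartheta+s(p-\vartheta). \tag{17}$$

Let $\zeta_p(\vartheta)=(\vartheta-p)\sqrt{K(p,\vartheta)}$. This is an increasing bijection from $(0,1)$ to $\mathbb R$, with $1/\zeta_p'(\vartheta)=\vartheta(1-\vartheta)\sqrt{K(p,\vartheta)}$.

The density of $\sqrt m\,\zeta_{\hat x}(X)$ relative to the standard normal density is proportional to $\vartheta\sqrt{K(\hat x,\vartheta)}$ at the point corresponding to $X=\vartheta$. By (17), this is increasing, since $\vartheta/\omega$ and $\vartheta/(1-\omega)$ are nondecreasing in $\vartheta$. So $\sqrt m\,\zeta_{\hat x}(X)$ is stochastically larger than a standard normal variable. The same argument applied to $1-Y$ shows that $\sqrt u\,\zeta_{\hat y}(Y)$ is stochastically smaller.

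Hence $Q(a,c)$ is at most the standard Gaussian measure of the region $\{z_1<g(z_2)\}$, where $g$ is the increasing function defined by $g(\sqrt u\,\zeta_{\hat y}(\vartheta))=\sqrt m\,\zeta_{\hat x}(\vartheta)$. Its slope is $\big(mK(\hat y,\vartheta)/(uK(\hat x,\vartheta))\big)^{1/2}$. Thus $g$ is concave provided that

$$\partial_p\partial_\vartheta\log K=\frac{\mathrm{kl}(\vartheta,p)}{\vartheta(1-\vartheta)\,\mathrm{kl}(p,\vartheta)^2}-\frac2{(p-\vartheta)^2}\ge0 .$$

This is an instance of an inequality of Simic [2007]. To check it, let $\rho$ be the likelihood ratio of $\mathrm{Bernoulli}(p)$ to $\mathrm{Bernoulli}(\vartheta)$, and put $I_q=\mathrm E_\vartheta\int_1^\rho(\rho-s)s^{q-2}\,ds$. Then

$$I_0=\mathrm{kl}(\vartheta,p),\qquad I_1=\mathrm{kl}(p,\vartheta),\qquad I_2=\frac{(p-\vartheta)^2}{2\vartheta(1-\vartheta)},$$

and $I_1^2\le I_0I_2$ by the Cauchy–Schwarz inequality.

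The region is therefore convex. It excludes the origin because $g(0)<0$, and its distance from the origin is $G$. It is thus contained in a half-plane of Gaussian measure $\Phi(-G)$, which proves the first claim.

The minimum defining $G$ is attained at $\bar\vartheta=(a+c)/n$, so

$$G^2=\frac{\Delta^2}\tau\Big(\frac unK(\hat x,\bar\vartheta)+\frac mnK(\hat y,\bar\vartheta)\Big).$$

In both integrals (17), $\omega$ lies in $[\hat y,\hat x]$, where $\omega(1-\omega)\le\hat x(1-\hat x+\Delta)$. The second claim follows. $\square$
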